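\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}[definition]{Condition}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{\mathrm{TV}}}
\allowdisplaybreaks

\begin{document}

\title{On optimal rates for the jump activity index when observation times may anticipate the path}
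\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the jump activity index $\be$ of a locally stable It\^o semimartingale can be estimated on $[0,1]$ if the observation times are only known to have gaps of at most $\De_n$. The times may depend on the future of the path. The minimax rate is $\De_n^{1/(2+\be)}$ for pure-jump processes with $1<\be<2$, and $\De_n^{\be/(4+2\be)}$ in the presence of a non-degenerate Brownian part. For pure-jump processes with $\be\le1$ it is $\De_n^{1/3}$ up to logarithmic factors, provided that there is no drift if $\be<1$ and that the small jumps are nearly symmetric if $\be=1$. A single data-driven estimator attains these upper bounds simultaneously over all grids. In the first two cases the lower bound already holds for an equidistant grid from which an arbitrarily small fixed fraction of the points is deleted, with a look-ahead of less than $\De_n$.
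\end{abstract}

\section{Introduction}

Since the work of \citet{AJ09}, the jump activity index $\be$ has become a standard object in the statistics of semimartingales, and its estimation from equidistant observations with spacing $\De_n$ is well understood. For pure-jump processes an error of order $\De_n^{1/2}$ is attainable, see \citet{T15} and, for stable processes, \citet{BM18}. If a Brownian part is present, the counting estimators of \citet{AJ09} and \citet{JKLM12} were improved by \citet{R13} and \citet{B16}, who come arbitrarily close to the exponent in $\De_n^{\be/4}$. For L\'evy processes \citet{M20} reaches this order up to logarithms.

Less is known for random observation times. \citet{TV22} treat pure-jump processes with $\be\in(1,2)$ and durations which are products of a predictable factor and of variables independent of the process. They obtain a central limit theorem with an error of almost $\De_n^{1/3}$. \citet{RT11} estimate $\be$ from exit times of small intervals, and for the volatility there are results under fairly general endogenous schemes, such as \citet{F10} and \citet{LMRZZ14}. All of this work requires stopping times. Yet tick data are usually cleaned before they are analysed, and common filters compare a price with its neighbours on both sides (\citealp{BG06}; \citealp{BHLS09}). The times which survive such a filter are in general not stopping times. That this can matter is known from pathwise calculus: \citet{DOS18} show that along suitable random partitions the quadratic variation of a Brownian motion can be any given non-decreasing process.

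In this paper we remove every assumption on the observation times except for a bound $\De_n$ on the gaps between them. We show that $\be$ can still be estimated, and that the optimal order of the error is
\begin{equation}\label{eq:rates}
\begin{array}{ll}
\De_n^{\be/(4+2\be)} & \text{with a non-degenerate Brownian part and } 0<\be<2,\\[2pt]
\De_n^{1/(2+\be)} & \text{for pure-jump processes with } 1<\be<2,\\[2pt]
\De_n^{1/3}\text{ up to logarithms} & \text{for pure-jump processes with } 0<\be\le 1 .
\end{array}
\end{equation}
The jump compensator is assumed to be stable-like near zero, but the characteristics need no regularity in time. In the last line we require that there is no drift if $\be<1$, and that the small jumps are nearly symmetric if $\be=1$. The second line covers the processes in the central limit theorem of \citet{TV22}. It shows that no estimator keeps their accuracy once the sampling scheme may look ahead.

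The upper bounds are obtained by counting large increments, as in \citet{AJ09}, with a smoothed indicator, as in \citet{JKLM12}. What is new here is an error bound with the supremum over all grids inside the expectation, and a choice of the threshold which adapts to $\be$ and to the three cases.

The main part of the work concerns the lower bounds. A sampling scheme cannot add errors to the data, because every recorded point lies on the true path and carries its true time stamp. We therefore have to make the paths of two processes with different indices meet in every interval of length $\De_n$. For the first two lines of \eqref{eq:rates} we transport the small jumps of one stable process to those of another one, and we let the larger jumps absorb the accumulated difference. The remaining distance between the paths is then hidden by deleting a few observations. For $\be\le1$ a different, sequential coupling does better, and this causes the change of the exponent at $\be=1$. The idea of comparing two power laws which agree at one well-chosen scale goes back to \citet{HW84}.

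Section \ref{sec:setting} contains the assumptions. The estimator and the results are presented in Section \ref{sec:results}, and Section \ref{sec:proofs} is devoted to the proofs.

\section{Setting}\label{sec:setting}

Let $X$ be a real-valued It\^o semimartingale on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\P)$. Its characteristics with respect to the truncation function $z\1_{\{|z|\le1\}}$ are written as $(\int b_t\,dt,\int\sigma_t^2\,dt,dt\,F_t(dz))$, and we set $\overline F_t(y)=F_t(\{|z|>y\})$.

\begin{condition}\label{cond:X}
There are constants $\be\in(0,2)$, $\be'\in[0,\be/2]$, $\ga\in\{\be,2\}$ and $L\ge2$ and a predictable process $A$ such that for all $t\ge0$ and $x\in(0,1]$:
\begin{itemize}
\item[(a)] $1/L\le A_t\le L$ and $\int_x^{2x}|\overline F_t(y)-A_ty^{-\be}|\,dy\le Lx^{1-\be'}$;
\item[(b)] $\big|b_t-\int_{x<|z|\le1}zF_t(dz)\big|\le Lx^{1-\ga}$;
\item[(c)] $\sigma_t=0$ if $\ga=\be$, and $1/L\le\sigma_t^2\le L$ if $\ga=2$.
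\end{itemize}
\end{condition}

Up to the value of $L$, part (b) only says that $b$ is bounded if $\ga>1$. For $\ga=\be<1$ it says that $X-X_0$ is the sum of its jumps. For $\ga=\be=1$ it bounds the drift and the asymmetry of the small jumps.

Throughout, $\De_n=1/n$. We fix a compact interval $B$ with non-empty interior and one of the following three cases, each with its own rate:
\begin{equation*}
\begin{array}{llll}
\text{(D)} & \ga=2, & B\subset(0,2), & r_n(\be)=\De_n^{\be/(4+2\be)},\\[2pt]
\text{(J1)} & \ga=\be, & B\subset(1,2), & r_n(\be)=\De_n^{1/(2+\be)},\\[2pt]
\text{(J2)} & \ga=\be, & B\subset(0,1], & r_n(\be)=\ell_n\De_n^{1/3}.
\end{array}
\end{equation*}
Here $\ell_n=\log n$ in case (J2) with $1\in B$, and $\ell_n=1$ in all other situations. We write $\mathcal X(B,L)$ for the class of processes which satisfy Condition \ref{cond:X} in the given case with some $\be\in B$.

\begin{remark}
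By localisation (\citealp{JP12}, Section 4.4.1), our statements on a single process remain true if Condition \ref{cond:X} only holds up to each member of a localising sequence, with varying $L$. This includes the model $dX_t=\alpha_tdt+\varsigma_{t-}dZ_t+dY_t$ of \citet{TV22}, with a locally stable L\'evy process $Z$ and residual jumps of index $\be'<\be/2$. Indeed, (a) holds for $\int\varsigma_{t-}dZ_t$ with $A_t$ proportional to $|\varsigma_{t-}|^\be$. Adding $Y$, even with common jumps, changes the integral in (a) by at most $\int(|z|\wedge x)\nu^Y_t(dz)\le x^{1-\be'}\int(|z|^{\be'}\wedge1)\nu^Y_t(dz)$, where $dt\,\nu_t^Y(dz)$ is the jump compensator of $Y$.
\end{remark}

Let $\Pi_n$ be the set of all finite grids $\pi=\{0=t_0<t_1<\dots<t_N\le1\}$ with $t_i-t_{i-1}\le\De_n$ for all $i$ and $1-t_N\le\De_n$. We write $X_\pi=(t_i,X_{t_i})_{0\le i\le N}$.

\begin{condition}\label{cond:pi}
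We observe $X_{\pi_n}$, where $\pi_n$ is an $\F$-measurable random element of $\Pi_n$.
\end{condition}

No relation between $\pi_n$ and the filtration is assumed. Probabilities and expectations which involve a supremum over $\Pi_n$ are understood as outer ones.

\section{Results}\label{sec:results}

With $g(z)=(|z|-1)_+\wedge1$ and a threshold $x>0$ we set
\[
U(\pi,x)=\sum_{i=1}^Ng\Big(\frac{X_{t_i}-X_{t_{i-1}}}{x}\Big),\qquad
\hat\be(\pi,x)=\log_2\frac{U(\pi,x)}{U(\pi,2x)}.
\]
The stochastic error of $\hat\be(\pi,x)$ is of the order $U(\pi,x)^{-1/2}$. The bias which a grid can cause is governed by the size of the ordinary increments relative to $x$. To estimate it, let $X^\pi_j$ be the last value observed at or before time $j\De_n$, and put
\[
\hat\omega(\pi,x)=\De_n\sum_{j=1}^n\Big(\frac{|X^\pi_j-X^\pi_{j-1}|}{x}\wedge1\Big).
\]
Let $\hat x(\pi)$ be the largest $x\in\{2^{-1},2^{-2},\dots\}$ with $\hat\omega(\pi,x)^2\,U(\pi,x)\ge1$. Our estimator is $\hat\be(\pi)=\hat\be(\pi,\hat x(\pi))$. Statistics which are not defined are set to zero. Note that $\hat\be(\pi)$ uses nothing but the data and $\De_n$.

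\begin{theorem}\label{thm:upper}
In each of the cases (D), (J1) and (J2),
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{X\in\mathcal X(B,L)}\P\Big(\sup_{\pi\in\Pi_n}|\hat\be(\pi)-\be|>R\,r_n(\be)\Big)=0 .
\]
\end{theorem}

A slightly larger threshold gives confidence intervals which are valid for every sampling scheme. For $\be>0$ let
\[
m_\be=\int_1^2y^{-\be}dy,\qquad w_\be=\int_0^\infty\big(g(z)-2^\be g(z/2)\big)^2\frac{\be\,dz}{z^{1+\be}},\qquad v(\be)=\frac{w_\be}{m_\be\log^22}.
\]

\begin{theorem}\label{thm:clt}
Suppose that $X\in\mathcal X(B,L)$ with $\be'<\be/2$ and that Condition \ref{cond:pi} holds. Let $x_n\to0$ be deterministic with $x_n^{\be/2}/r_n(\be)\to\infty$, and write $\hat\be_n=\hat\be(\pi_n,x_n)$. Then
\[
\sqrt{U(\pi_n,x_n)/v(\hat\be_n)}\;(\hat\be_n-\be)
\]
converges $\F$-stably in law to a standard normal variable independent of $\F$.
\end{theorem}

We turn to the lower bounds. Let $\nu_\be$ be the symmetric measure with $\nu_\be(\{|z|>y\})=y^{-\be}$. We denote by $X^{\be,a}$ the symmetric stable process with L\'evy measure $a\nu_\be$, to which an independent standard Brownian motion is added in case (D). It belongs to $\mathcal X(B,L)$ if $\be\in B$ and $1/2\le a\le2$. In the cases (D) and (J1) very mild sampling schemes suffice.

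\begin{definition}
Let $h=\De_n/4$. Split $[0,1]$ into $2n$ blocks of length $2h$, so that each block contains two of the equidistant points $(j-\frac12)h$, $1\le j\le 4n$. A \emph{$p$-thinning} for a L\'evy process $X$ is a random grid $\pi$, consisting of $0$ and some of these points, with two properties:
\begin{itemize}
\item[(i)] each block loses at most one point, and it does so with probability at most $p$;
\item[(ii)] $X$ is a L\'evy process for a filtration $(\mathcal G_t)$ such that $\pi\cap[0,2ih]$ is $\mathcal G_{2ih}$-measurable for all $i$.
\end{itemize}
\end{definition}

Every $p$-thinning takes its values in $\Pi_n$. By (ii), the decision on an observation is made less than $\De_n/2$ after it was recorded. Below, $\TV$ denotes the total variation distance.

\begin{theorem}\label{thm:thin}
Consider case (D) or (J1), and fix $\be\in B$ and $p\in(0,1)$. There is a constant $K$ with the following property. For any sequence $\theta_n\in(0,1]$ and $\be_n=\be/(1+\theta_nr_n(\be))$ there are $a_n\to1$ and $p$-thinnings $\pi_n$ for $X=X^{\be,1}$ and $\tilde\pi_n$ for $\tilde X=X^{\be_n,a_n}$ such that
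\[
\TV\big(\mathcal L(X_{\pi_n}),\mathcal L(\tilde X_{\tilde\pi_n})\big)\le K\theta_n+o(1).
\]
In case (J1) the grid $\tilde\pi_n$ can be chosen independent of $\tilde X$.
\end{theorem}

\begin{theorem}\label{thm:small}
Consider case (J2), fix $\be\in B$ and let $\be_n=\be-\De_n^{1/3}(\log n)^{-8}$. For suitable $a_n\to1$ one can construct $X=X^{\be,1}$, $\tilde X=X^{\be_n,a_n}$ and a random grid $\pi_n\in\Pi_n$ on one probability space, with $\pi_n$ independent of $X$, such that
\[
\P\big(X_t=\tilde X_t\text{ for all }t\in\pi_n\big)\to1 .
\]
\end{theorem}

Together with Theorem \ref{thm:upper}, the following consequence establishes \eqref{eq:rates}.

\begin{corollary}\label{cor:minimax}
In the cases (D) and (J1) there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check\be}\ \sup_{X,\pi_n}\P\big(|\check\be(X_{\pi_n})-\be|>c\,r_n(\be)\big)\ge\frac13 .
\]
The infimum runs over all estimators, and the supremum over $X\in\mathcal X(B,L)$ and $\pi_n$ as in Condition \ref{cond:pi}. For any fixed $p$, and with $c$ depending on $p$, the supremum may be restricted to the processes $X^{\be,a}$ and their $p$-thinnings. In case (J2) the unrestricted statement holds with $\De_n^{1/3}(\log n)^{-8}$ in place of $r_n(\be)$.
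\end{corollary}

We do not close the logarithmic gap in case (J2).

\begin{remark}
In case (J1), let $\theta_n\to0$ slowly. A $\be$-stable process with anticipating deletions then produces asymptotically the same data as a $\be_n$-stable process with independent deletions. No specification test can reveal the anticipation, although $\be-\be_n$ is much larger than $\De_n^{1/3}$, let alone $\De_n^{1/2}$. It is a familiar fact that the mechanism behind missing data cannot be tested (\citealp{MBSK08}). In the present setting, however, $\be$ remains consistently estimable, and $r_n(\be)$ is the exact order of the possible distortion.
\end{remark}

\begin{remark}
In case (D) the optimal threshold is of the order $\De_n^{1/(2+\be)}$. The exponent $1/(2+\be)$ is also the boundary for the central limit theorem in Theorem 5 of \citet{AJ09}. For equidistant data the better methods cited in the introduction overcome this boundary. Corollary \ref{cor:minimax} shows that no method overcomes it under Condition \ref{cond:pi} alone.
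\end{remark}

\section{Proofs}\label{sec:proofs}

The letters $K$ and $c$ denote positive constants which may change from line to line. In the proofs of the upper bounds they depend only on $B$ and $L$ unless indicated otherwise, and all estimates are uniform over $\mathcal X(B,L)$. We write $\chi^2(f_1,f_2)=\int(f_1-f_2)^2/f_2$ for probability densities.

\subsection{Bounds which are uniform in the grid}

Condition \ref{cond:X}(a) and monotonicity give $\overline F_t(y)\le Ky^{-\be}$ for $y\le2$. For a bounded stopping time $T$ we set $O(T,h)=\sup_{s\le h}|X_{T+s}-X_T|$.

\begin{lemma}\label{lem:osc}
For $h>0$, $y\in(0,1]$ and $q\ge1$ we have
\[
\P(O(T,h)>y\mid\F_T)\le Khy^{-\be}+K_q(hy^{-\ga})^q .
\]
\end{lemma}

\begin{proof}
A jump larger than $y$ occurs with conditional probability at most $Khy^{-\be}$. The compensated sum of the other jumps has variance at most $Khy^{2-\be}$, so by Doob's inequality it exceeds $y/3$ with probability at most $Khy^{-\be}$. If $\ga=2$, the Burkholder--Davis--Gundy inequality gives the bound $K_q(hy^{-2})^q$ for the continuous martingale part. The remaining drift is at most $Lhy^{1-\ga}$ by (b). This is at most $y/3$ unless $hy^{-\ga}>1/(3L)$, in which case the claim is trivial.
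\end{proof}

Fix $\iota=(\min B)/5$ and call $x\in(0,1]$ \emph{admissible} if $\De_nx^{-\ga}\le\De_n^\iota$. Put
\[
\omega_n(x)=\frac1x\int_0^x(1\wedge\De_ny^{-\ga})\,dy .
\]
For admissible $x$ we have $\De_nx^{-\be}\le\omega_n(x)$, and Lemma \ref{lem:osc} with $q=1$ and $q=1/\iota$ yields
\begin{equation}\label{eq:osc}
\E[O(T,2\De_n)\wedge x\mid\F_T]\le Kx\,\omega_n(x),\qquad
\P(O(T,2\De_n)\ge x/8\mid\F_T)\le K\De_nx^{-\be}.
\end{equation}
We compare $U(\pi,x)$ with $U^*(x)=\sum_{s\le1}g(\De X_s/x)$, and we write $\overline A=\int_0^1A_tdt$.

\begin{lemma}\label{lem:key}
For large $n$ and all admissible $x$,
\begin{align}
\E\sup_{\pi\in\Pi_n}|U(\pi,x)-U^*(x)|&\le Kx^{-\be}\omega_n(x),\label{eq:key1}\\
\E\sup_{\pi\in\Pi_n}|x^\be U(\pi,x)-m_\be\overline A|&\le K\big(x^{\be/2}+\omega_n(x)\big).\label{eq:key2}
\end{align}
The same holds if gaps of length up to $2\De_n$ are allowed.
\end{lemma}

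\begin{proof}
The jumps after $t_N$ lie in $(1-\De_n,1]$ and contribute at most $K\De_nx^{-\be}$ in expectation. Assign each interval $(t_{i-1},t_i]$ to one of the $n$ windows $[(j-1)\De_n,(j+1)\De_n]$ which contains it. We bound the error caused by the intervals assigned to a window $I$ in a way that does not depend on $\pi$.

Let $T_0$ be the left endpoint of $I$, let $T_{m+1}=\inf\{t>T_m:|X_t-X_{T_m}|>x/8\}$, and let $M$ be the number of $m\ge1$ with $T_m\in I$. By \eqref{eq:osc} we have $\P(M\ge m)\le\eps^m$ with $\eps=K\De_nx^{-\be}\le1/2$. On an interval $(a,b]\subset I$ which contains none of the $T_m$, the increment and all jumps are at most $x/4$, so this interval contributes to neither sum. Hence the error is at most $M$, and $\E[M\1_{\{M\ge2\}}]\le K\eps^2$.

If $M=1$, only the interval $(a,b]$ containing $T=T_1$ matters. We write
\[
X_b-X_a=\De X_T+(X_{T-}-X_a)+(X_b-X_T),
\]
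where both brackets are at most $x/4$ in absolute value. There is no error if $|\De X_T|\le x/2$. Otherwise the error is at most $(2V_T+O(T,2\De_n)\wedge x)/x$, with the predictable process $V_s=x\wedge\sup_{T_0\le t<s}|X_t-X_{T_0}|$. The compensation formula and \eqref{eq:osc} give
\[
\E\sum_{s\in I,\,s>T_0}V_s\1_{\{|\De X_s|>x/2\}}\le K\eps x\,\omega_n(x),\qquad
\E\big[\1_{\{T\in I\}}(O(T,2\De_n)\wedge x)\big]\le K\eps x\,\omega_n(x).
\]
Each window therefore contributes at most $K\eps\,\omega_n(x)$, which proves \eqref{eq:key1}.

Since $\int g(z/x)F_t(dz)=x^{-1}\int_x^{2x}\overline F_t(y)dy$, the compensator of $U^*(x)$ is $m_\be\overline Ax^{-\be}+O(x^{-\be'})$. The compensated sum has variance at most $Kx^{-\be}$, and \eqref{eq:key2} follows. Doubling the gaps only changes the constants.
\end{proof}

Let $\bar x_n$ be the largest power of two below $\De_n^{2/(\ga(2+\be))}$ in the cases (D) and (J1), and below $\De_n^{2/(3\be)}$ in case (J2). Put $s_n=\bar x_n^{\be/2}$, so that $r_n(\be)\asymp\ell_ns_n$. For fixed $R$ and large $n$, all $x\in[\bar x_n/R,1]$ are admissible. Direct integration gives $\omega_n(x)\le K\De_n^{1/\ga}/x$ if $\ga>1$, and $\omega_n(x)\le K\ell_n\De_nx^{-\be}$ in case (J2). In all cases, therefore,
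\begin{equation}\label{eq:omega}
\omega_n(x)\le K\ell_ns_n(\bar x_n/x)^{\ga\wedge1}\quad\text{for admissible }x.
\end{equation}

\begin{lemma}\label{lem:omegahat}
For admissible $x$ we have $\E\sup_\pi\hat\omega(\pi,x)\le K\omega_n(x)$. Moreover, for every $\eps>0$ there is $c_\eps>0$ such that $\P(\inf_\pi\hat\omega(\pi,\bar x_n)<c_\eps s_n)\le\eps$ for large $n$.
\end{lemma}

\begin{proof}
The value $X_j^\pi$ is recorded in $[(j-1)\De_n,j\De_n]$, so the first claim follows from \eqref{eq:osc}. These recording times form a grid $\pi'$ with gaps of at most $2\De_n$, and $\hat\omega(\pi,x)\ge\De_nU(\pi',x)$. In case (J2) the second claim thus follows from \eqref{eq:key2}.

Now let $\ga>1$. Fix an integer $m$, put $h=m\De_n$, and use the metric $\varrho(a,b)=|a-b|\wedge\bar x_n$. By the triangle inequality,
\begin{equation}\label{eq:triangle}
n\bar x_n\hat\omega(\pi,\bar x_n)\ge\sum_{l\le n/m}\varrho(X_{lh},X_{(l-1)h})-2\sum_{l\le n/m}\varrho(X^\pi_{lm},X_{lh}).
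\end{equation}
The supremum over $\pi$ of the last sum has expectation at most $K(n/m)\De_n^{1/\ga}$.

For the first sum let $u=\theta h^{-1/\ga}$ with a small constant $\theta$, and let
\[
\psi_t(u)=-iub_t+\tfrac12u^2\sigma_t^2+\int\big(1-e^{iuz}+iuz\1_{\{|z|\le1\}}\big)F_t(dz).
\]
Condition \ref{cond:X} with $x=1/u$ gives $|\psi_t(u)|\le Ku^\ga$. For large $u$ we also have $\operatorname{Re}\psi_t(u)\ge cu^\ga$. This follows from (c) if $\ga=2$, and from (a) and $1-\cos z\ge c(g(z)-g(z/2))$ if $\ga=\be$. By Lemma \ref{lem:osc}, $\E[|e^{iu(X_s-X_t)}-1|\mid\F_t]\le K\theta$ for $t\le s\le t+h$. It\^o's formula now shows
\[
\E[1-\cos(u(X_{t+h}-X_t))\mid\F_t]=\operatorname{Re}\E\Big[\int_t^{t+h}e^{iu(X_s-X_t)}\psi_s(u)ds\Bigm|\F_t\Big]\ge\theta^\ga(c-K\theta).
\]
We fix $\theta$, independently of $m$, such that the right hand side is positive. For large $n$ we have $u\bar x_n\ge2$ and hence $\varrho(a,b)\ge(1-\cos(u(a-b)))/u$. By Chebyshev's inequality for bounded martingale differences, the first sum in \eqref{eq:triangle} is at least $c(n/m)h^{1/\ga}$ with probability tending to one. The subtracted term exceeds half of this with probability at most $Km^{-1/\ga}$. It remains to choose $m$ large and to note that $\De_n^{1/\ga}/\bar x_n\asymp s_n$.
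\end{proof}

\subsection{Two stable processes with close paths}

\begin{lemma}\label{lem:close}
For $\be\in(0,2)$ there are $K$ and $\de_0>0$ such that the following holds for all $\de\in(0,\de_0]$ and $T\ge1$, with $\tilde\be=\be/(1+\de)$. There is a filtered space with two probability measures $\P$, $\Q$ and two adapted processes $S$, $\tilde S$ on $[0,T]$ such that, relative to this filtration, $S$ is symmetric stable with L\'evy measure $\nu_\be$ under $\P$, $\tilde S$ is symmetric stable with L\'evy measure $\nu_{\tilde\be}$ under $\Q$, and
\[
\P\Big(\sup_{t\le T}|S_t-\tilde S_t|>2\de\Big)\le\de,\qquad\TV(\P,\Q)\le K\de\sqrt T .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} We use the same symbol for a L\'evy measure and its density. Under $\P$, take a Poisson random measure with atoms $(t,z,v)$ and intensity $dt\,\nu_\be(dz)\,dv$ on $\R_+\times\R\times[0,1]$. Let $S$ be the limit as $\eps\to0$ of the sum of the jumps $z$ with $|z|>\eps$. We call an atom a \emph{reset} if $v<\vartheta(z)=(1-|z-3|)_+$. Resets occur at a finite rate $\kappa>0$.

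The map $\Phi_*(z)=z|z|^\de$ sends $\nu_\be$ to $\nu_{\tilde\be}$. We apply it to small jumps only. For a constant $M\ge2$ and $m\ge1$, let $\Phi_m$ be the odd increasing bijection which is the identity on $[1,\infty)$ and satisfies
\[
\Phi_m(e^{-w})=e^{-w-\de a_m(w)},\qquad a_m(w)=w\wedge2(w-Mm)_+,\qquad w\ge0 .
\]
Then $\Phi_m(z)=\Phi_*(z)$ for $|z|\le e^{-2Mm}$, and
\begin{equation}\label{eq:Phi}
|\Phi_m(z)-z|\le\de|z|\log(1/|z|)\1_{\{|z|<e^{-Mm}\}}\le\de2^{-m}.
\end{equation}

We construct $\tilde S$ and $D=\tilde S-S$ in stages, starting in stage $1$ with $D_0=0$. In stage $m$, an atom which is not a reset gives $\tilde S$ the jump $\Phi_m(z)$. A reset gives it the jump $z-D_{t-}$, so that $D$ returns to zero, and stage $1$ starts again. If before the next reset $D$ moves by more than $\de2^{-m}$ from its value at the start of stage $m$, we pass to stage $m+1$. Once a stage $m_*$, chosen below, is reached, we apply $\Phi_*$ to all further atoms. As for $S$, sums of jumps are limits of the sums over $|z|>\eps$. No compensation is needed because the maps are odd, and only finitely many stages occur on $[0,T]$.

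\emph{Step 2: the distance.} By \eqref{eq:Phi}, $D$ moves by at most $2\de2^{-m}$ during stage $m$, apart from a final reset. Hence $|D|\le2\de$ until stage $m_*$ is reached. Within stage $m$, and again apart from the reset, $D$ is a martingale with variance at most $\de^2v_m$ per unit of time, where
\[
v_m=\int_{|z|<e^{-Mm}}z^2\log^2|z|\,\nu_\be(dz)\le Ke^{-Mm(2-\be)/2}.
\]
The conditional expected length of a stage is at most $1/\kappa$. So the conditional probability of passing to stage $m+1$ is at most $4^mv_m/\kappa$, and we fix $M$ such that this is at most $2^{-m}$ for all $m$. On average, stage $1$ starts at most $1+\kappa T$ times in $[0,T]$. Consequently the expected number of visits to stage $m$ is at most
\begin{equation}\label{eq:visits}
(1+\kappa T)\,2^{-m(m-1)/2}.
\end{equation}
We choose $m_*$ such that \eqref{eq:visits} is at most $\de$ for $m=m_*$. This proves the first bound.

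\emph{Step 3: the change of measure.} Let $dt\,\nu_t(y)dy$ be the $\P$-compensator of the jump measure of $\tilde S$, and let $\rho_t=\nu_{\tilde\be}/\nu_t$. In stage $m_*$ we have $\rho_t=1$. In stage $m<m_*$, a change of variables gives
\[
\rho_t\big(\pm\Phi_m(e^{-w})\big)=\frac{1+\de a_m'(w)}{1+\de}\exp\big(\tilde\be\de(a_m(w)-w)\big),\qquad w>0 .
\]
This equals one for $w>2Mm$. For the other $w$ it is at most $2$, and its logarithm is $O(\de m)$. For $|y|\ge1$, the Lipschitz continuity of $\vartheta\nu_\be$ and $|D|\le2\de$ show
\[
\nu_t(y)=\nu_\be(y)-(\vartheta\nu_\be)(y)+(\vartheta\nu_\be)(y+D_{t-})=(1+O(\de))\,\nu_\be(y),
\]
so that $\rho_t(y)=(1+O(\de))|y|^{\tilde\be\de}$. With $\rho-1-\log\rho\le(1\vee\rho)\log^2\rho$ and a small $\de_0\le1/4$ we obtain
\begin{equation}\label{eq:cost}
\int(\rho_t-1-\log\rho_t)\,\nu_t\,dy\le K\de^2m^2e^{2\be Mm}\quad\text{in stage }m.
\end{equation}
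Also, $\int(\rho_t-1)^2\nu_t\,dy$ is bounded by a constant depending on $m_*$. Therefore
\[
Z_t=\exp\Big(-\int_0^t\!\!\int(\rho_s-1)\nu_s\,dy\,ds\Big)\prod_{s\le t:\,\De\tilde S_s\ne0}\rho_s(\De\tilde S_s)
\]
is a positive square-integrable martingale, and we set $d\Q=Z_T\,d\P$.

By Girsanov's theorem for random measures, the jump measure of $\tilde S$ has the $\Q$-compensator $dt\,\rho_t\nu_t=dt\,\nu_{\tilde\be}$. As this is deterministic, the jump measure is a Poisson random measure relative to the filtration (\citealp{JS03}, Theorems III.3.17 and II.4.8). For small $\eps$, an atom has $|z|>\eps$ exactly if the corresponding jump of $\tilde S$ exceeds $\eps^{1+\de}$ in absolute value. Thus $\tilde S$ is the limit in probability of the symmetric sums of its own jumps, and it has the required law under $\Q$. Finally, \eqref{eq:visits} and \eqref{eq:cost} bound the Kullback--Leibler divergence by
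\[
-\E_\P[\log Z_T]\le K\de^2T\sum_{m\ge1}m^2e^{2\be Mm}2^{-m(m-1)/2}\le K\de^2T,
\]
and Pinsker's inequality finishes the proof.
\end{proof}

We also need some classical facts on the density $\varphi_b$ with Fourier transform $e^{-|u|^b}$, in a form which is uniform in $b$.

\begin{lemma}\label{lem:dens}
The function $G(b,y)=(1+|y|)^{1+b}\varphi_b(y)$ extends to a positive continuous function on $(0,2)\times[-\infty,\infty]$. For $b$ in a compact set, $|\partial_b\log\varphi_b(y)|\le K\log(e+|y|)$.
\end{lemma}

\begin{proof}
As a scale mixture of normal densities, $\varphi_b$ is positive. For $|y|\le1$ the claims follow from Fourier inversion. For $y\ge1$ we rotate the contour in $\pi\varphi_b(y)=\operatorname{Re}\int_0^\infty e^{iyu-u^b}du$ to $u=\zeta v/y$ with $\zeta=e^{i\pi/4}$. Since $\zeta\int_0^\infty e^{i\zeta v}dv=i$, we get
\[
\pi y^{1+b}\varphi_b(y)=-\operatorname{Re}\int_0^\infty\zeta^{1+b}v^be^{i\zeta v}\int_0^1e^{-t(\zeta v/y)^b}dt\,dv .
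\]
The integrand and its derivative in $b$ have integrable majorants, uniformly in $y\ge1$ and locally uniformly in $b$. The limit as $y\to\infty$ is $\Gamma(1+b)\sin(\pi b/2)>0$.
\end{proof}

\subsection{Hiding a small shift by a deletion}

Let $f_1,f_2,\tilde f_1,\tilde f_2$ be positive probability densities on $\R$, and let $Z\sim f_1\otimes f_2$ and $\tilde Z\sim\tilde f_1\otimes\tilde f_2$. A \emph{selection} is a random set $I\in\{\{1\},\{2\},\{1,2\}\}$, and $Z_I$ denotes the selected coordinates.

\begin{lemma}\label{lem:select}
Let $\eps\in(0,1/3]$.
\begin{itemize}
\item[(a)] Let $\tilde I$ be a selection independent of $\tilde Z$ which equals $\{1\}$ and $\{2\}$ with probability $\eps$ each. If $|\tilde f_j/f_j-1|\le\eps/4$ on a Borel set $E$ for $j=1,2$, there is a selection $I$ with $\P(I\ne\{1,2\})\le3\eps$ and
\[
\TV\big(\mathcal L(I,Z_I),\mathcal L(\tilde I,\tilde Z_{\tilde I})\big)\le K\sum_{j=1,2}\int_{E^c}(f_j+\tilde f_j).
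\]
\item[(b)] If $\chi^2(f_j,\tilde f_j)\vee\chi^2(\tilde f_j,f_j)\le\eps^2/8$ for $j=1,2$, then $Z$ and $\tilde Z$ can be coupled such that they almost surely agree in at least one coordinate, and $\P(Z\ne\tilde Z)\le2\eps$.
\end{itemize}
Both constructions can be chosen measurably in the four densities.
\end{lemma}

\begin{proof}
(a) With $u_j=\tilde f_j(z_j)/f_j(z_j)-1$ define
\begin{align*}
w_{\{1,2\}}(z)&=(1-2\eps)(1+u_1)(1+u_2),\\
w_{\{1\}}(z)&=\eps(1+u_1)-(1-\eps)u_2-(1-2\eps)u_1u_2,\\
w_{\{2\}}(z)&=\eps(1+u_2)-(1-\eps)u_1 .
\end{align*}
These functions add up to one. Because $\int u_jf_j\,dz_j=0$, integrating the unselected coordinate out of $w_If_1f_2$ gives exactly the density of $(\tilde I,\tilde Z_{\tilde I})$. On $E^2$ the functions are non-negative and $w_{\{1,2\}}\ge1-3\eps$. We use them there as the conditional probabilities of $I$ given $Z$, and we take $I=\{1,2\}$ elsewhere. The resulting error is at most $K\int_{(E^2)^c}(f_1+\tilde f_1)\otimes(f_2+\tilde f_2)$, which gives the bound.

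(b) We first show that agreement in one coordinate is possible whenever the four divergences are at most $1/4$. By Theorem 11 of \citet{S65}, two laws $\mu,\tilde\mu$ on Polish spaces have a coupling concentrated on a closed relation if $\mu(C)\le\tilde\mu(C')$ for all open $C$, where $C'$ is the set of points related to some point of $C$. Let $C_1,C_2$ be the projections of $C\subset\R^2$, and put $a_j=\int_{C_j}f_j$ and $b_j=\int_{C_j}\tilde f_j$. It suffices to prove $a_1a_2+(1-b_1)(1-b_2)\le1$, and by the Cauchy--Schwarz inequality this follows from
\[
a_j^2+(1-b_j)^2\le1,\qquad j=1,2 .
\]
If $b_j\le1/2$, then $a_j\le b_j+\sqrt{b_j}/2$ gives $a_j^2\le\frac32b_j\le b_j(2-b_j)$, as required. The case $1-a_j\le1/2$ is symmetric. In the remaining case both $a_j$ and $1-b_j$ are below $1/2$.

Under the assumption of (b) we have $t_j=\TV(f_j,\tilde f_j)\le\eps/2$. With $e_j=(f_j\wedge\tilde f_j)/(1-t_j)$, write $f_j=(1-\eps)e_j+\eps f_j^*$ and $\tilde f_j=(1-\eps)e_j+\eps\tilde f_j^*$. Then $f_j^*\ge f_j/2$ and $\tilde f_j^*\ge\tilde f_j/2$, so the divergences between the starred densities are at most $1/4$. Independently for $j=1,2$ and with probability $1-\eps$, draw $Z_j=\tilde Z_j$ from $e_j$. Draw the remaining coordinates from the starred densities, using the coupling just constructed if both remain.

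That coupling is an optimal transport plan for the continuous cost $|z_1-\tilde z_1|\wedge|z_2-\tilde z_2|\wedge1$. Such plans can be selected measurably in the marginals (\citealp{V09}, Corollary 5.22).
\end{proof}

\subsection{Proof of the main theorems}

\subsubsection{Proof of Theorem \ref{thm:upper}}
Fix $\eps>0$ and let $R$ be a large power of two. Put $x^-=\bar x_n/R$, and let $x^+$ be the smallest power of two above $R\ell_n^{2/\be}\bar x_n$. By Lemmas \ref{lem:key} and \ref{lem:omegahat} and by \eqref{eq:omega},
\[
\E\sup_\pi\hat\omega(\pi,x^+)\le K\ell_ns_n,\qquad\E\sup_\pi U(\pi,x^+)\le KR^{-\be}(\ell_ns_n)^{-2}.
\]
Markov's inequality shows that $\hat\omega^2U<1$ at $x^+$ for all $\pi$, outside an event of probability at most $KR^{-\be/3}$. Both $\hat\omega$ and $U$ are non-increasing in $x$. Hence, for large $n$ and with probability at least $1-2\eps$, all $\pi$ satisfy $\hat\omega(\pi,x^-)\ge c_\eps s_n$ and $U(\pi,x^-)\ge cR^\be s_n^{-2}$. For large $R$ it follows that $x^-\le\hat x(\pi)<x^+$ for all $\pi$ with probability at least $1-3\eps$.

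Now sum \eqref{eq:key2} over the powers of two in $[x^-,x^+]$. By \eqref{eq:omega} both sums are geometric, so
\[
\E\max_x\sup_\pi|x^\be U(\pi,x)-m_\be\overline A|\le K_R\,\ell_ns_n .
\]
The claim follows from $m_\be\overline A\ge c$ and the identity
\begin{equation}\label{eq:ratio}
\hat\be(\pi,x)-\be=\log_2\frac{x^\be U(\pi,x)}{(2x)^\be U(\pi,2x)}.
\end{equation}
\qed

\subsubsection{Proof of Theorem \ref{thm:clt}}
Let $f(z)=g(z)-2^\be g(z/2)$ and $W_n(z)=x_n^{\be/2}f(z/x_n)$, and let $M^n$ be the compensated sum of the $W_n(\De X_s)$. The compensator is $O(x_n^{\be/2-\be'})=o(1)$, and \eqref{eq:omega} gives $\omega_n(x_n)=o(x_n^{\be/2})$. By Lemma \ref{lem:key} and \eqref{eq:ratio},
\[
x_n^\be U(\pi_n,x_n)=m_\be\overline A+o_\P(1),\qquad x_n^{-\be/2}(\hat\be_n-\be)=\frac{M_1^n}{m_\be\overline A\log2}+o_\P(1).
\]
Since $v$ is continuous, it remains to show that $M_1^n$ converges stably to a centred mixed normal variable with conditional variance $w_\be\overline A$.

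Fix $u\in\R$ and put $\Psi_t^n=\int_0^t\int(1-e^{iuW_n}+iuW_n)\,dF_s\,ds$. The function $f^2$ is Lipschitz, vanishes on $[-1,1]$ and is constant outside $[-4,4]$. Condition \ref{cond:X}(a) therefore shows that $\Psi^n$ is uniformly bounded on $[0,1]$ and that $\Psi_1^n\to u^2w_\be\overline A/2$. Thus $Z^n=\exp(iuM^n+\Psi^n)$ is a uniformly bounded, purely discontinuous martingale with jumps of order $x_n^{\be/2}$. For a bounded variable $H$, $H_t=\E[H\mid\F_t]$ and $\eps>0$,
\[
|\E[(Z_1^n-1)H]|=\Big|\E\sum_{s\le1}\De Z_s^n\De H_s\Big|\le K\Big(\E\sum_{s\le1}(\De H_s)^2\1_{\{|\De H_s|\le\eps\}}\Big)^{1/2}+\frac{Kx_n^{\be/2}}{\eps}\E[H^2].
\]
Letting $n\to\infty$ and then $\eps\to0$ gives $\E[Z_1^nH]\to\E[H]$. Replacing $H$ by $H\exp(-u^2w_\be\overline A/2)$ proves the stable convergence. \qed

\subsubsection{Proof of Theorem \ref{thm:thin}}
Write $r_n=r_n(\be)$, $\de=\theta_nr_n$ and $\eps=p/3$. Let $x=c_0r_n^{2/\be}$ with a small constant $c_0$ depending on $\be$ and $p$. We apply Lemma \ref{lem:close} with $T=x^{-\be}$, and we replace $S_t$ and $\tilde S_t$ by $xS_{tT}$ and $x\tilde S_{tT}$. We call the rescaled filtration $(\F_t)_{t\le1}$. The L\'evy measures become $\nu_\be$ and $a_n\nu_{\be_n}$ with $a_n=x^{\be_n-\be}$, and $a_n\to1$ because $r_n\log n\to0$. Since $r_n^{1+2/\be}=\De_n^{1/\ga}$,
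\begin{equation}\label{eq:scaled}
\P\Big(\sup_{t\le1}|S_t-\tilde S_t|>2c_0\De_n^{1/\ga}\Big)\to0,\qquad\TV(\P,\Q)\le Kc_0^{-\be/2}\theta_n .
\end{equation}
Call a closed block \emph{good} if $|S-\tilde S|\le2c_0\De_n^{1/\ga}$ and $|S|\le n$ on it. With $\P$-probability tending to one all blocks are good. We now add auxiliary randomness, independently for each block and with the same conditional law under $\P$ and $\Q$. The pair $(X,\pi_n)$ will be considered under $\P$, and $(\tilde X,\tilde\pi_n)$ under $\Q$. The points of a thinning are the midpoints of the intervals $[(j-1)h,jh]$.

\emph{Case (D).} Let $(W_{jh})_j$ be the values of a Brownian motion independent of $\F_1$. Given these values and $\F_1$, we require $X_t$ at a midpoint $t=(j-\frac12)h$ to be normal with mean $S_t+(W_{(j-1)h}+W_{jh})/2$ and variance $h/4$. The same is required of $\tilde X_t$, with $\tilde S_t$ in place of $S_t$. On a good block the $\chi^2$-divergences between these laws are at most $\exp(64c_0^2)-1$, which is below $\eps^2/8$ for small $c_0$. We couple the two pairs of midpoint values by Lemma \ref{lem:select}(b), and we delete a point from both grids if $X$ and $\tilde X$ differ there. On other blocks we draw the values independently and delete nothing.

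Filling in Brownian bridges turns both $X-S$ and $\tilde X-\tilde S$ into Brownian motions independent of $\F_1$. The two data sets coincide if all blocks are good. So their laws differ by at most $\TV(\P,\Q)+o(1)$.

\emph{Case (J1).} Put $X_{jh}=S_{jh}$ and $\tilde X_{jh}=\tilde S_{jh}$, and fill in new, conditionally independent bridges of the respective stable processes. Let $q_t$ be the density of $S_t$ under $\P$. Given $\F_1$, the $j$th midpoint value of $X$ has the density
\[
f_j(z)=\frac{q_{h/2}(z-S_{(j-1)h})\,q_{h/2}(S_{jh}-z)}{q_h(S_{jh}-S_{(j-1)h})}.
\]
The density $\tilde f_j$ for $\tilde X$ is given by the same formula with $\tilde S$ and its $\Q$-densities $\tilde q_t$.

For $t\in\{h/2,h\}$ we have $q_t=s^{-1}\varphi_\be(\cdot/s)$ and $\tilde q_t=\tilde s^{-1}\varphi_{\be_n}(\cdot/\tilde s)$, where $s\asymp\De_n^{1/\be}$ and $\tilde s/s\to1$. If $|y|\le2n$ and $|y-\tilde y|\le4c_0\De_n^{1/\be}$, then, uniformly,
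\[
|y/s-\tilde y/\tilde s|\le(Kc_0+o(1))(1+|y|/s),\qquad(\be-\be_n)\log(1+|y|/s)\to0 .
\]
By Lemma \ref{lem:dens}, $\log G$ is uniformly continuous in $(b,\arctan y)$ for $b$ near $\be$. Hence $\tilde q_t(\tilde y)/q_t(y)$ is arbitrarily close to one if $c_0$ is small and $n$ is large. We can thus ensure $|\tilde f_j/f_j-1|\le\eps/4$ on $E=[-n,n]$ for all good blocks.

Let $\tilde\pi_n$ be given by independent copies of $\tilde I$ from Lemma \ref{lem:select}(a) on all blocks. It is independent of $\tilde X$. Let $\pi_n$ be given by the selection $I$ of that lemma on good blocks, without deletions on other blocks. Given $\F_1$, the data from different blocks are independent. If all blocks are good, the conditional laws of the two data sets therefore differ by at most $1\wedge K(\Sigma+\tilde\Sigma)$, where $\Sigma=\sum_j\int_{E^c}f_j$ and $\tilde\Sigma=\sum_j\int_{E^c}\tilde f_j$. We have $\E_\P[\Sigma]\le Kn^{1-\be}\to0$ and $\E_\Q[\tilde\Sigma]\le Kn^{1-\be_n}\to0$. So the unconditional laws differ by at most $2\TV(\P,\Q)+o(1)$.

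In both cases \eqref{eq:scaled} gives the asserted bound, and property (i) of a $p$-thinning holds by construction. For (ii), note that everything attached to the first $i$ blocks is a function of $\F_{2ih}$ and of the additional randomness of these blocks. Given all of this, the increments of $X$ after time $2ih$ have their original law under $\P$. Hence $X$ is a L\'evy process for the filtration generated by $X$ and by all objects from completed blocks. The same holds for $\tilde X$ under $\Q$. \qed

\subsubsection{Proof of Theorem \ref{thm:small}}
Let $N=\lceil n\log^2n\rceil$ and $\de=\be-\be_n$. We choose $a_n$ such that, after division by a common constant, the increments of the two processes over intervals of length $1/N$ have the densities $f=\varphi_\be$ and $\tilde f=\varphi_{\be_n}$. Then $a_n\to1$ because $\de\log N\to0$. From now on $(X_j)_{j\ge0}$ is a random walk with step density $f$. We move through it from left to right and change some of its values, so as to obtain a walk whose steps have nearly the density $\tilde f$. Put
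\[
\lambda=\log N,\qquad\eps=\de\lambda,\qquad R=2^M,\qquad k=\lceil\lambda^2R^\be\rceil,
\]
where the integer $M$ is such that $R^\be\asymp N^{1/3}$. Since $\de=o(N^{-1/3}\lambda^{-7})$,
\begin{equation}\label{eq:par}
\eps k\lambda^3\to0,\qquad N\eps^2\lambda^6R^{-\be}\to0 .
\end{equation}

\emph{Step 1: a decomposition of $f-\tilde f$.} Lemma \ref{lem:dens} gives $f(y)\asymp(1+|y|)^{-1-\be}$, $f\le K\tilde f$, $|f-\tilde f|\le K\eps f$ on $[-R,R]$, and
\begin{equation}\label{eq:tails}
\int_{|y|>2^m}|f-\tilde f|\le K\eps2^{-m\be}\quad(0\le m\le M),\qquad\int_{|y|>R}\frac{(f-\tilde f)^2}{\tilde f}\le K\eps^2R^{-\be}.
\end{equation}
Let $I_0=[-1,1]$ and $I_m=\{2^{m-1}<|y|\le2^m\}$, and let $e_m$ be the uniform density on $I_m$. With $t_m=\int_{|y|\le2^m}(f-\tilde f)$ and $t_{-1}=0$ we define
\[
h_m=(f-\tilde f)\1_{I_m}+t_{m-1}e_m-t_me_{m+1},\qquad0\le m\le M .
\]
Then $\int h_m=0$, and \eqref{eq:tails} gives $|h_m|\le K\eps2^{-m(1+\be)}$. The function $q=f-\sum_{m\le M}h_m$ equals $\tilde f$ on $[-R,R]$ and $f+t_Me_{M+1}$ elsewhere. For $y\in I_m$ with $m\le M$ put $\mu_y(x)=h_m(x+y)/\int_{I_m}\tilde f$, and put $\mu_y=0$ for $|y|>R$. Then
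\begin{equation}\label{eq:mu}
|\mu_y(x)|\le K\eps2^{-m}\1_{\{|x|\le2^{m+2}\}}\quad(y\in I_m),\qquad\int\tilde f(y)\mu_y(\cdot-y)\,dy=f-q .
\end{equation}
Finally let $\tau(y)=c_0R^{-1-\be}(1-|y/R-10|)_+$, with $c_0$ so small that $\tau\le f$. On $J=[9.5R,10.5R]$ we have $\tau\ge cf$.

\emph{Step 2: one move.} A \emph{state} is a function $d$ with
\begin{equation}\label{eq:state}
\int d=0,\qquad|d|\le K_1\eps k\,f\,\1_{[-4R,4R]},
\end{equation}
where $K_1$ is fixed in Step 3. The convolution $d*\tau$ vanishes outside $[5R,15R]$. As $\int d=0$ and $\be\le1$,
\[
|d*\tau|\le KR^{-2-\be}\int|x\,d(x)|\,dx\le KR^{-2-\be}\,\eps k\,R^{1-\be}\lambda\le K\eps\lambda^3R^{-1-\be}.
\]
Hence $q_d=q+d*\tau$ is a probability density which equals $\tilde f$ on $[-R,R]$, and by \eqref{eq:tails}
\begin{equation}\label{eq:qd}
q_d=(1+O(\eps\lambda^3))f\ \text{ uniformly},\qquad\chi^2(q_d,\tilde f)\le K\eps^2\lambda^6R^{-\be}.
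\end{equation}
For $y\in\R$ we define the updated function
\[
d^y=\mu_y+w_d(y)\,d,\qquad w_d=(f-\tau)/q_d .
\]
By \eqref{eq:par} and \eqref{eq:qd}, for large $n$ we have $0\le w_d\le1+1/k$ everywhere and $w_d\le1-c$ on $J$. In particular $\int d^y=0$ and $|d^y|\le K\eps kf$ for all $y$. By stability, $f*f\le Kf$. Consequently
\[
F_d(y,z)=(f+d*f)(y)\,f(z)\qquad\text{and}\qquad G_d(y,z)=q_d(y)\,(f+d^y*f)(z)
\]
are probability densities, and both are equal to $(1+o(1))f(y)f(z)$ uniformly. From \eqref{eq:mu} we get
\[
q_d+\int q_d(y)\,d^y(\cdot-y)\,dy=(q+d*\tau)+(f-q)+d*(f-\tau)=f+d*f .
\]
Convolving this identity with $f$ shows that $y+z$ has the same law under $F_d$ and $G_d$. So $H_d=2G_d-F_d$ is a probability density under which $y+z$ has this law as well.

\emph{Step 3: the coupling.} We construct $Y_j=y_1+\dots+y_j$ and states $d_j$, which are functions of $y_1,\dots,y_{j-1}$, with the following property: given $y_1,\dots,y_{j-1}$, the pair $(X_j-Y_{j-1},X_{j+1}-X_j)$ has the density $F_{d_j}$. This holds for $j=1$ with $Y_0=0$ and $d_1=0$.

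At step $j$ we toss an independent fair coin. On heads we set $Y_j=X_j$. On tails we draw $(y_j,z)$ from $H_{d_j}$, conditioned on $y_j+z=X_{j+1}-Y_{j-1}$. Given $y_1,\dots,y_{j-1}$, the pair $(y_j,X_{j+1}-Y_j)$ then has the density $(F_{d_j}+H_{d_j})/2=G_{d_j}$. Thus $y_j$ has the conditional density $q_{d_j}$. Since $X_{j+2}-X_{j+1}$ has not been used yet, the property holds for $j+1$ with $d_{j+1}=d_j^{y_j}$.

We declare a \emph{failure} after step $j$ in either of two events:
\begin{itemize}
\item for some $m\le M$, more than $K_0k2^{-m\be}$ of the last $k\wedge j$ values $y_i$ lie in $I_m$;
\item $j\ge k$, and fewer than $c_1\lambda^2$ of the last $k$ values lie in $J$.
\end{itemize}
After a failure, the remaining $y_i$ are drawn independently from $\tilde f$. We choose $K_0$ large and $c_1$ small. By Chernoff's inequality, an i.i.d.\ sample of size $N$ from $\tilde f$ then produces a failure with probability at most $N(M+2)e^{-c\lambda^2}\to0$.

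We have to check that \eqref{eq:state} is preserved as long as there is no failure. We have
\[
d_{j+1}=\sum_{i\le j}\mu_{y_i}\prod_{i<l\le j}w_{d_l}(y_l).
\]
Split the indices, going backwards from $j$, into stretches of length $k$. The product of the weights is at most $e$ over a part of a stretch, and at most $e(1-c)^{c_1\lambda^2}\le1/2$ over a full one. By \eqref{eq:mu},
\[
|d_{j+1}(x)|\le2e\sum_{m\le M}K_0k2^{-m\be}\,K\eps2^{-m}\1_{\{|x|\le2^{m+2}\}}\le K\eps k\,f(x)\1_{\{|x|\le4R\}}.
\]
The last constant does not depend on $K_1$, and we take it as $K_1$.

By the chain rule, \eqref{eq:qd} and \eqref{eq:par}, the Kullback--Leibler divergence of the law of $(y_1,\dots,y_N)$ from $\tilde f^{\otimes N}$ tends to zero. Hence so does the total variation distance, and so does the probability of a failure. By a maximal coupling, $Y$ coincides with an exact $\tilde f$-random walk with probability tending to one. Undoing the scaling and filling in bridges gives the processes $X$ and $\tilde X$.

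Let $\pi_n$ consist of $0$ and the points $j/N$ at which the coin showed heads, provided this grid lies in $\Pi_n$, and of all points $j/N$ otherwise. The second alternative needs a run of at least $\log^2n-1$ tails, so its probability tends to zero. The coins are independent of $X$, and the two processes agree on $\pi_n$ with probability tending to one. \qed

\subsubsection{Proof of Corollary \ref{cor:minimax}}
Take $\be$ in the interior of $B$. In the cases (D) and (J1) apply Theorem \ref{thm:thin} with a constant $\theta_n=\theta$ such that $K\theta<1/3$. For large $n$ both processes lie in $\mathcal X(B,L)$, and we have $\be-\be_n\sim\be\theta r_n(\be)$ and $r_n(\be_n)\sim r_n(\be)$. For $c<\be\theta/2$ the events $\{|\check\be-\be|\le cr_n(\be)\}$ and $\{|\check\be-\be_n|\le cr_n(\be_n)\}$ are therefore eventually disjoint. The two error probabilities add up to at least $1-K\theta-o(1)$, so one of them is eventually at least $1/3$. In case (J2) the same argument applies with Theorem \ref{thm:small} and $c<1/2$. \qed

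\end{document}
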